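# Training Time and the Fitted Correlation in Heckman's Model for Missing Censoring Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When censoring indicators are missing not at random, Escobar-Bach and Goudet replace them in the Beran estimator by probabilities that a neural network learns within Heckman's model. On real data, they also learn the correlation of the model by gradient descent. This parameter is not identified, yet the algorithm returns a value. We determine its limit for gradient flow in the kernel regime of wide networks, with $d$ inputs and $n$ observations. The fitted correlation first rests on a plateau set by the initialization and the learning rates. At training times of order $n^{(d+1)/(2d+1)}$, the sampling noise moves it along a deterministic path, which solves an explicit equation with memory. Unless the plateau is exactly zero, this path is strictly monotone and tends to $+1$ or $-1$, whatever the true correlation. The observed data are fitted consistently throughout, while the survival estimate moves to one of the two worst-case bounds.

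## 1 Introduction

In many follow-up studies, the time at which a subject leaves is recorded more reliably than the reason for leaving. The censoring indicator is then missing for part of the sample, and its absence may depend on its value. Escobar-Bach and Goudet [8] describe this missing not at random (MNAR) mechanism by a copula. Their main example is the binary version [22] of Heckman's model [10]. They fit a selection index and then an outcome index with neural networks, and use the resulting probabilities as generalized censoring indicators in the Beran estimator. Their theory takes the copula as known. In their prostate cancer application, however, the correlation $\rho$ is trained together with the second network. They find an average estimate below $0.1$ in absolute value, read it cautiously as a sign of missingness at random (MAR), and leave the theory of this step open.

It is classical that observed data cannot separate MAR from MNAR without restrictions [16, 17]. With a free outcome index, all values of $\rho$ fit the observed law equally well. This says that the estimate cannot be consistent, but not what it converges to. For Bayesian methods, it is known that a prior can settle questions that the data leave open [9, 15]. For deep Heckman models, a deterioration in the absence of an instrument has been observed experimentally [11]. We know of no limit theorem for the trained correlation.

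The closest mathematical results come from learning theory. Wide networks follow a kernel gradient flow [12], whose optimal stopping times are known for identified convex problems [19, 23]. Symmetries of a loss constrain its gradient flow [7, 13]. When the minimizers form a manifold, label noise that is redrawn at each step causes a slow drift along it towards *flatter* points [4, 14]. Those drift results concern a fixed sample and finitely many parameters. Here the algorithm is deterministic, the noise is drawn once with the sample, and the number of fitted directions grows with $n$. The drift we find goes towards *sharper* points, as in the progressive sharpening observed in [6]. Our proof borrows the idea of two-scale convergence [1], and the idea that small oscillations transverse to a manifold leave a force along it [5].

We show that the trained correlation has a deterministic limit which depends on the training time, and we compute this limit. Section 2 presents the model and the three main theorems. Section 3 gives the consequences for the survival function and an explicit example. Section 4 discusses the scope of the results. All proofs are in the supplementary material.

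## 2 Training of the Correlation

### 2.1 Model and Estimators

Let $Y$ and $C$ be survival and censoring times, independent given a covariate $X$. Put $T=\min(Y,C)$, $\delta=\mathbf 1_{\{Y\le C\}}$ and $Z=(T,X)$. The indicator $\delta$ is recorded when $\xi=1$, and we observe $n$ i.i.d. copies of $(Z,\xi,\xi\delta)$. Their law is determined by the density $g$ of $Z$ and by
$$q(z)=\mathbb P(\xi=1\mid Z=z),\qquad r(z)=\mathbb P(\delta=1\mid \xi=1,Z=z).$$

**Assumption $(\mathcal S)$.** The vector $Z$ takes its values in $\mathcal Z=[0,1]^d$. The functions $g,q,r$ are $C^\infty$ on $\mathcal Z$, with $g>0$ and $0<q,r<1$.

Nothing is assumed about the true dependence between $\delta$ and $\xi$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\psi=\phi/\Phi$ the inverse Mills ratio, and $\Phi_2(\cdot,\cdot\,;\rho)$ the bivariate normal distribution function. Heckman's model has selection index $\ell=\Phi^{-1}(q)$ and an outcome index $h$ such that
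$$\mathbb P(\delta=1\mid Z)=\Phi(h(Z)),\qquad \mathbb P(\delta=1,\xi=1\mid Z)=\Phi_2(h(Z),\ell(Z);\rho).$$
We write $\rho=\tanh\theta$. The log-odds of an event among the complete cases is $M(h(z),z,\theta)$, where
$$M(v,z,\theta)=\operatorname{logit}\frac{\Phi_2(v,\ell(z);\tanh\theta)}{\Phi(\ell(z))}.$$
The map $v\mapsto M(v,z,\theta)$ is an increasing diffeomorphism of $\mathbb R$. For every $\theta$, there is thus exactly one index $h_\theta$ that reproduces the observed law. We define it, and the slope of the link at it, by
$$M(h_\theta(z),z,\theta)=\operatorname{logit}r(z),\qquad J_\theta(z)=\partial_vM(h_\theta(z),z,\theta).$$
In particular, $h_0=\Phi^{-1}(r)$ is the index of the MAR analysis. Primes denote derivatives in $\theta$.

**Lemma 2.1.** *Under $(\mathcal S)$, with $y=\ell\cosh\theta-h_\theta\sinh\theta$,*
$$h_\theta'=-\frac{\psi(y)}{\cosh\theta},\qquad \frac{J_\theta'}{J_\theta}=\psi(y)\{y+\psi(y)\}\tanh\theta. \tag{2.1}$$
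*Hence $J'_\theta$ has the sign of $\theta$, $|J_\theta'|\le J_\theta$, and $J$ is bounded away from $0$ and $\infty$ on $\mathcal Z\times\mathbb R$. As a function of $(z,\rho)$, $h_\theta(z)$ extends smoothly to $\mathcal Z\times[-1,1]$, with $\Phi(h_{+\infty})=qr$ and $\Phi(h_{-\infty})=qr+1-q$.*

The first step of [8] produces an estimator $\widehat\ell_n$, which is then frozen. Up to a term free of $(h,\theta)$, the second step minimizes
$$L_n(h,\theta)=\frac1n\sum_{i=1}^n\xi_i\left\{\log(1+e^{M_i})-\delta_iM_i\right\},$$
where $M_i$ is $M(h(Z_i),Z_i,\theta)$ computed with $\widehat\ell_n$ in place of $\ell$.

In the kernel regime, gradient descent on the weights of a network becomes gradient descent on $h$ in the reproducing kernel Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ of its tangent kernel $k$ [12]. We therefore study
$$\frac{d\widehat h}{d\tau}=-\nabla_{\mathbb H}L_n(\widehat h,\widehat\theta),\qquad 
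\frac{d\widehat\theta}{d\tau}=-\gamma\,\partial_\theta L_n(\widehat h,\widehat\theta),\qquad 
\widehat h(0)=0,\quad\widehat\theta(0)=\theta_{\rm in}. \tag{2.2}$$
Here $\tau$ is the training time, $\gamma>0$ is the ratio of the two learning rates, and $\theta_{\rm in}\in\mathbb R$. The loss is smooth and nonnegative, so the solution exists for all times. The fitted correlation is $\widehat\rho=\tanh\widehat\theta$.

### 2.2 Asymptotic Properties

Let $\mu(dz)=g\,q\,r(1-r)\,dz$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. We denote by $H^\alpha$ the Sobolev space of order $\alpha$ on $\mathcal Z$.

**Assumption $(\mathcal K)$.** There is $\alpha>d/2$ such that, with $\kappa=d/(2\alpha)\in(0,1)$:

- $(\mathcal K.1)$ $\mathbb H=H^\alpha$, with equivalent norms.
- $(\mathcal K.2)$ For smooth $a$, the operator $f\mapsto af$ on $\mathbb H$ differs from its adjoint by a compact operator.
- $(\mathcal K.3)$ There is a continuous $\omega>0$ such that, for smooth $a>0$, the number of eigenvalues of $k$ on $L^2(a\,dz)$ above $x$ is equivalent to $x^{-\kappa}\int a^\kappa\omega\,dz$ as $x\to0$.
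- $(\mathcal K.4)$ For some $\epsilon\in(0,1)$ and $C>0$, $\ |\langle f,u\rangle|\le C\|f\|_{H^{\alpha+1}}\|u\|_2^{\epsilon}\|u\|^{1-\epsilon}$ for all $f\in H^{\alpha+1}$ and $u\in\mathbb H$.

**Lemma 2.2.** *Assumption $(\mathcal K)$ holds for every Matérn kernel. It also holds, with $\alpha=(d+1)/2$, for the tangent kernel of a fully connected ReLU network with at least two hidden layers, input $(z,1)$ and no other bias terms.*

**Assumption $(\mathcal L)$.** $\|\widehat\ell_n-\ell\|_{H^{\alpha+1}}\to0$ in probability.

No rate and no sample splitting are required. A correctly specified linear probit satisfies $(\mathcal L)$, for instance. The time scale that governs the problem is
$$\tau_n=n^{1/(1+\kappa)},$$
which equals $n^{(d+1)/(2d+1)}$ for ReLU networks. The first result describes shorter times.

**Theorem 2.1.** *Assume $(\mathcal S)$, $(\mathcal K)$ and $(\mathcal L)$. For every $\gamma>0$ there is a deterministic $\theta_\infty\in\mathbb R$ such that, for every sequence $\sigma_n\to\infty$ with $\sigma_n=o(\tau_n)$,*
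$$\widehat\theta(\sigma_n)\to\theta_\infty\quad\text{and}\quad\|\widehat h(\sigma_n)-h_{\theta_\infty}\|\to0\qquad\text{in probability.}$$
*As $\gamma\to0$, we have $\theta_\infty=\theta_{\rm in}+O(\gamma)$. If $\theta_{\rm in}=0$, then*
$$\theta_\infty=\gamma\,\big\langle\Phi^{-1}(r),\psi(\ell)\big\rangle+o(\gamma). \tag{2.3}$$

Started from MAR, the algorithm thus reports, to first order, the ratio of the learning rates times the inner product between the complete-case probit index and Heckman's inverse Mills ratio.

The estimate leaves this plateau on the scale $\tau_n$. Define the measures
$$\nu(dz)=\{gqr(1-r)\}^\kappa\omega\,dz,\qquad \mathfrak m(dz,d\lambda)=\nu(dz)\,\kappa\lambda^{-1-\kappa}d\lambda\quad\text{on }\mathcal Z\times(0,\infty).$$
Consider the following system for $\bar\theta(s)$ and $U(s,z,\lambda)$, in which $J=J_{\bar\theta(s)}(z)$:
$$\begin{aligned}
\partial_sU&=\lambda J(1-JU), & U(0,\cdot,\cdot)&=0,\\
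\left(\gamma^{-1}+\|h'_{\bar\theta}\|^2\right)\frac{d\bar\theta}{ds}&=\int J'\,U(1-JU)\,d\mathfrak m,\qquad & \bar\theta(0)&=\theta_\infty.
\end{aligned}\tag{2.4}$$

**Theorem 2.2.** *Under the same assumptions, (2.4) has a unique solution on $[0,\infty)$. For all $0<s_0<S<\infty$,*
$$\sup_{s_0\le s\le S}\left\{|\widehat\theta(s\tau_n)-\bar\theta(s)|+\|\widehat h(s\tau_n)-h_{\bar\theta(s)}\|_\infty\right\}\to0\qquad\text{in probability.}$$
*Moreover, for each $s>0$, the error $u=\widehat h-h_{\widehat\theta}$ satisfies*
$$\|u(s\tau_n)\|_2=O_{\mathbb P}\big(n^{-\alpha/(2\alpha+d)}\big),\qquad 
\|u(s\tau_n)\|^2\xrightarrow{\ \mathbb P\ }\int\frac{U(s)^2}{\lambda}\,d\mathfrak m. \tag{2.5}$$

The first rate in (2.5) is the minimax rate over balls of $H^\alpha$. The motion therefore occurs at the stopping times that are minimax optimal for $\mathbb H$, long before the network interpolates the data. Its direction is given by the next result.

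**Theorem 2.3.** *If $\theta_\infty=0$, then $\bar\theta\equiv0$. Otherwise $\bar\rho=\tanh\bar\theta$ keeps the sign of $\theta_\infty$, its absolute value is strictly increasing, and*
$$\lim_{s\to\infty}\bar\rho(s)=\operatorname{sign}(\theta_\infty).$$

**Remark 2.1.** The mechanism can be read from (2.4). The product $JU$ is the fraction of the sampling noise fitted near $z$, in the directions with kernel eigenvalue $\lambda/\tau_n$. This fitted noise tends to zero uniformly, but by (2.5) it has a nonvanishing norm in $\mathbb H$, the metric of the algorithm. By Lemma 2.1, increasing $|\rho|$ steepens the link at every $z$. This amplifies the partly fitted noise and lowers the training loss. The force is a sum over about $\tau_n^\kappa$ directions, which is why its limit is not random.

## 3 Consequences for the Survival Function

Let $H(\cdot|x)$ be the conditional distribution function of $T$, and put
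$$F_\theta(t|x)=1-\exp\left\{-\int_0^t\Phi(h_\theta(v,x))\frac{dH(v|x)}{1-H(v|x)}\right\},\qquad\theta\in[-\infty,+\infty].$$
If Heckman's model holds with correlation $\tanh\theta_*$, the conditional distribution function of $Y$ is $F_{\theta_*}$. By Lemma 2.1, $F_\theta(t|x)$ is strictly decreasing in $\theta$ for $0<t<1$. The curve $F_{+\infty}$ treats all missing indicators as censorings, and $F_{-\infty}$ treats them all as events.

The generalized Beran estimator of [8], after training time $\tau$, is
$$\check F_{n,\tau}(t|x)=1-\prod_{T_{(i)}\le t}\left(1-\frac{W_{(i)}}{1-\sum_{j<i}W_{(j)}}\right)^{\Phi(\widehat h(\tau)(Z_{(i)}))}.$$
The $W_i$ are Nadaraya–Watson weights at $x$, built from a bounded, compactly supported density and a bandwidth $b$.

**Corollary 3.1.** *Assume $(\mathcal S)$, $(\mathcal K)$, $(\mathcal L)$, $b\to0$ and $nb^{d-1}\to\infty$. For every interior point $x$, every $t_1<1$ and every $s>0$,*
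$$\sup_{t\le t_1}\left|\check F_{n,s\tau_n}(t|x)-F_{\bar\theta(s)}(t|x)\right|\to0\qquad\text{in probability.}$$
*At the times $\sigma_n$ of Theorem 2.1, the limit is $F_{\theta_\infty}$. If $\theta_\infty\ne0$, each curve $F_\theta$ with $\theta/\theta_\infty>1$ is the limit for exactly one value of $s$.*

**Example.** Suppose that the indicators are missing completely at random, and that $q$ and $r\neq1/2$ are constant. The true survival function is $(1-H)^r$. Start the training at the true value $\theta_{\rm in}=0$. By (2.3),
$$\theta_\infty=\gamma\,\Phi^{-1}(r)\psi(\ell)\|1\|^2+o(\gamma).$$
For small $\gamma$, the path $\bar\rho$ thus tends to $+1$ if most complete cases are events, and to $-1$ otherwise. The survival estimate converges to $(1-H)^{\Phi(h_{\bar\theta(s)})}$. With $q=0.5$ and $r=0.6$, training lowers the exponent from about $0.6$ towards $0.3$. With $q=0.5$ and $r=0.4$, it raises it from about $0.4$ towards $0.7$.

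In this example $J$ does not depend on $z$, and (2.4) integrates to
$$\int_{\theta_\infty}^{\bar\theta(s)}\left(\gamma^{-1}+\|h'_\theta\|^2\right)\frac{J_\theta}{J'_\theta}\,d\theta=\frac12\int\frac{U(s)^2}{\lambda}\,d\mathfrak m .$$
By (2.5), the limit of $|\widehat\rho|$ is an increasing function of the norm of the fitted noise.

## 4 Discussion and Perspectives

The trained correlation has a deterministic limit, so it is reproducible across large independent samples. This stability is no evidence that it measures the missingness mechanism. A small value, like the one reported in [8], is what Theorem 2.1 predicts under every true correlation when $\theta_{\rm in}$ and $\gamma$ are small and training is short. A value near $\pm1$ is what Theorem 2.3 predicts after longer training, even under MAR. Without identifying restrictions, $\rho$ is better fixed, as in the theory of [8], and varied in a sensitivity analysis.

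Our results concern the idealized algorithm (2.2). They do not cover Adam, mini-batches or finite widths, which are used in [8], nor a first step trained so long that $(\mathcal L)$ fails. The limit $s\to\infty$ is taken after $n\to\infty$, so we make no claim about training up to interpolation. Mini-batches are a natural next case, since redrawn noise is expected to favor flat points [4, 14] and would compete with the drift found here.

## A Supplementary Material

The constants $c,C>0$ may change from line to line. We use three standard facts on $H^\alpha$ for $\alpha>d/2$ [20]. It is an algebra. Composition with a smooth function of $(u(z),z)$ is continuous and bounded on bounded sets. Finally,
$$\|u\|_\infty\le C\|u\|_2^{1-\kappa}\|u\|^\kappa. \tag{A.1}$$

**Proof of Lemma 2.1.** With $y=\ell\cosh\theta-v\sinh\theta$, we have
$$\partial_v\Phi_2=\phi(v)\Phi(y),\qquad \partial_\theta\Phi_2=\frac{\phi(v)\phi(y)}{\cosh\theta},\qquad\text{so that}\qquad\partial_\theta M=\frac{\psi(y)}{\cosh\theta}\,\partial_vM. \tag{A.2}$$
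This gives the formula for $h'_\theta$. Along $v=h_\theta$, it follows that
$$y'=\{y+\psi(y)\}\tanh\theta-h_\theta/\cosh\theta.$$
Since $J_\theta=\phi(h_\theta)\Phi(y)/\{qr(1-r)\}$, we get $J'_\theta/J_\theta=-h_\theta h'_\theta+\psi(y)y'$, which is (2.1).

The factor $\psi(y)\{y+\psi(y)\}$ is one minus the variance of a standard normal variable conditioned to lie below $y$, and it belongs to $(0,1)$. Therefore $|J'_\theta|\le J_\theta$ and $J_0\le J_\theta\le\phi(0)/\{qr(1-r)\}$.

The derivative $\partial_\rho\Phi_2$ is the bivariate normal density. As $\rho\to\pm1$, it tends to zero with all its derivatives, locally uniformly off the line $v=\pm\ell$. Off that line, $\Phi_2$ therefore extends smoothly to $\rho=\pm1$. Its values there are $\Phi(v\wedge\ell)$ and $(\Phi(v)+\Phi(\ell)-1)_+$ respectively. The corresponding solutions of $\Phi_2=qr$ are $\Phi^{-1}(qr)<\ell$ and $\Phi^{-1}(qr+1-q)>-\ell$, and $\partial_v\Phi_2>0$ at both. The implicit function theorem concludes. $\square$

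**Proof of Lemma 2.2.** A Matérn kernel is the restriction to $\mathcal Z$ of the kernel of $c_1(c_2-\nabla^2)^{-\alpha}$ on $\mathbb R^d$.

For the network, the map $z\mapsto(z,1)/|(z,1)|$ embeds $\mathcal Z$ in an open hemisphere of $S^d$. By homogeneity, $k$ is the restriction of a zonal kernel, up to a smooth positive factor in each variable. By [2, Corollary 3], the eigenvalue of the zonal kernel on harmonics of degree $j$ satisfies $\beta_j\sim c_\pm j^{-d-1}$, with positive constants depending on the parity of $j$. This kernel is a power series in the inner product with nonnegative coefficients. Hence $\beta_j>0$ implies $\beta_{j-2}>0$, and all the $\beta_j$ are positive.

In both cases, the operator on the ambient space is an isomorphism from $H^{e-\alpha}$ onto $H^{e+\alpha}$ for every real $e$. Restriction to $\mathcal Z$ gives $(\mathcal K.1)$. The restricted operator $\mathsf K$ is the Riesz isomorphism $\mathbb H^*\to\mathbb H$, and it is bounded from $(H^{\alpha-e})^*$ to $H^{\alpha+e}$ for $|e|<\alpha$.

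Shneiberg's theorem [21] states that an operator between two complex interpolation scales which is invertible at an interior index is invertible at all nearby indices. For some small $e>0$, we thus have
$$|\langle f,u\rangle|=|(\mathsf K^{-1}f)(u)|\le C\|f\|_{H^{\alpha+e}}\|u\|_{H^{\alpha-e}}.$$
Interpolation gives $(\mathcal K.4)$ with $\epsilon=e/\alpha$.

Next, $\mathsf K=\mathsf P+\mathsf R$, where $\mathsf P$ is the restriction of a positive classical elliptic pseudodifferential operator of order $-2\alpha$, and $\mathsf R:\mathbb H^*\to\mathbb H$ is compact. For the Matérn kernel, $\mathsf R=0$. For the network, write
$$\beta_j=\{c_1+(-1)^jc_2\}\{1+j(j+d-1)\}^{-\alpha}+o(j^{-2\alpha}),\qquad c_1>0.$$
The term in $c_1$ gives $\mathsf P$. The term in $c_2$ has a kernel that is singular only at antipodal pairs, hence smooth on the hemisphere. The remainder is compact from $H^{-\alpha}$ to $H^\alpha$.

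Multiplication by $a$ differs from its adjoint in $\mathbb H$ by $(a\mathsf K-\mathsf Ka)\mathsf K^{-1}$. The commutator of $a$ and $\mathsf P$ has order $-2\alpha-1$, which proves $(\mathcal K.2)$.

For $(\mathcal K.3)$ we use the Birman–Solomyak law ([3]; see [18, (1.6)]). For a nonnegative classical operator of order $-2\alpha$ on a closed $d$-manifold, with principal symbol $p$,
$$\lim_{x\to0}x^\kappa\,\#\{\text{eigenvalues}>x\}=\frac{1}{d(2\pi)^d}\int p^\kappa,$$
where the integral is over the cosphere bundle. Apply it to $f\mathsf Pf$, where $f$ is smooth and $f^2$ approximates $a\mathbf 1_{\mathcal Z}$ from above and from below. In the Matérn case, take $f$ compactly supported and work on a large torus. The eigenvalues are monotone in $f^2$, so $(\mathcal K.3)$ holds for $\mathsf P$.

The embedding $H^\alpha\subset L^2$ has singular values $O(j^{-\alpha/d})$. Those of $\mathsf R$ on $L^2$ are therefore $o(j^{-1/\kappa})$, and by Ky Fan's inequality they do not affect the limit. $\square$

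### A.1 Deterministic Estimates

Until the last step of Section A.3, we take $\widehat\ell_n=\ell$. The *population flow* is (2.2) with $L=\mathbb EL_n$ in place of $L_n$. We treat both flows together and drop the hats. We set $\eta=1/\tau_n$ for the empirical flow and $\eta=0$ for the population flow.

Put $u=h-h_\theta$, $\varepsilon=\xi\{\delta-r(Z)\}$ and
$$\Delta=M(h_\theta+u,\cdot,\theta)-\operatorname{logit}r=J_\theta u+O(u^2).$$
The value $L_n(h_\theta,\theta)$ does not depend on $\theta$. With $\mathbb P_n$ the empirical measure, the excess of the loss over this value is
$$\mathcal E(u,\theta)=\mathbb P_n\left[-\varepsilon\Delta+\xi\left\{\log(1-r+re^{\Delta})-r\Delta\right\}\right]. \tag{A.3}$$
For the population flow, $\mathbb P$ replaces $\mathbb P_n$ and the first term vanishes.

The function $v\mapsto\phi(v)\Phi(y)$ in (A.2) is log-concave, and so are its integrals over $(-\infty,v]$ and $[v,\infty)$. Hence $\mathcal E$ is convex in $u$. As $\mathcal E(0,\theta)=0$, we get $\langle\nabla_u\mathcal E,u\rangle\ge\mathcal E$.

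Let $\mathcal G$ be a primitive of $\gamma^{-1}+\|h'_\theta\|^2$, and let dots denote derivatives in $\tau$. The flow reads
$$\dot h=-\nabla_u\mathcal E,\qquad \dot\theta/\gamma=-\partial_\theta\mathcal E-\langle\dot h,h_\theta'\rangle.$$
It follows that
$$\dot{\mathcal E}=-\|\dot h\|^2-\dot\theta^2/\gamma, \tag{A.4}$$
$$\frac{d}{d\tau}\frac{\|u\|^2}2=-\langle\nabla_u\mathcal E,u\rangle-\dot\theta\langle u,h'_\theta\rangle\le-\mathcal E-\dot\theta\langle u,h'_\theta\rangle, \tag{A.5}$$
$$\frac{d}{d\tau}\left\{\mathcal G(\theta)+\langle u,h'_\theta\rangle\right\}=-\partial_\theta\mathcal E+\dot\theta\langle u,h''_\theta\rangle. \tag{A.6}$$
We write $\mathcal R=|\langle u,h'_\theta\rangle|+|\langle u,h''_\theta\rangle|$. By Lemma 2.1, the functions $h_\theta,h'_\theta,h''_\theta$ are bounded in $H^{\alpha+1}$ uniformly in $\theta\in\mathbb R$.

**Lemma A.1.** *Let $\gamma\le\bar\gamma$ and $\eta\bar\tau\le S$. Suppose that on $[0,\bar\tau]$,*
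$$\widetilde{\mathcal E}:=\mathcal E+C_0\eta\ge0\qquad\text{and}\qquad\|u\|_2^2\le C_1\widetilde{\mathcal E}^{1/2}\|u\|.$$
*Then, for $\tau\le\bar\tau$,*
$$\|u(\tau)\|^2+(1+\tau)\widetilde{\mathcal E}(\tau)+\int_0^{\bar\tau}\widetilde{\mathcal E}\le C,\qquad 
\mathcal R(\tau)+\int_\tau^{\bar\tau}|\dot\theta|\mathcal R\le C(1+\tau)^{-\epsilon/4}. \tag{A.7}$$
*If also $|\partial_\theta\mathcal E|\le C_1\widetilde{\mathcal E}$ on $[0,\bar\tau]$, then for $\tau_0\le\tau\le\bar\tau$,*
$$\|u(\tau)\|^2+|\mathcal G(\theta(\tau))-\mathcal G(\theta(\tau_0))|\le C\left\{\|u(\tau_0)\|^2+\eta\tau+(1+\tau_0)^{-\epsilon/4}\right\}. \tag{A.8}$$
*The constant depends only on $C_0,C_1,S,\bar\gamma$, $\theta_{\rm in}$ and the model.*

**Proof.** Let $N=\sup_{\tau\le\bar\tau}\{\|u\|^2+(1+\tau)\widetilde{\mathcal E}\}$. By $(\mathcal K.4)$,
$$\mathcal R\le C\widetilde{\mathcal E}^{\epsilon/4}\|u\|^{1-\epsilon/2}\le CN^{1/2}(1+\tau)^{-\epsilon/4}.$$
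By (A.4) and the Cauchy–Schwarz inequality, the integral of $|\dot\theta|$ over $[\tau,2\tau+1]\cap[0,\bar\tau]$ is at most $\{\gamma(1+\tau)\widetilde{\mathcal E}(\tau)\}^{1/2}\le(\gamma N)^{1/2}$. Summing over consecutive intervals of this form gives
$$\int_\tau^{\bar\tau}|\dot\theta|\mathcal R\le CN(1+\tau)^{-\epsilon/4}.$$

On a fixed interval $[0,\tau_1]$, (A.4) bounds $\|h\|$ and $\int|\dot\theta|$. It thus bounds $\int|\dot\theta|\mathcal R$ over that interval by a constant $C(\tau_1)$. Since $\widetilde{\mathcal E}$ is nonincreasing, (A.5) yields
$$\frac{\|u(\tau)\|^2}2+\tau\widetilde{\mathcal E}(\tau)\le\frac{\|u(\tau)\|^2}2+\int_0^\tau\widetilde{\mathcal E}\le C+C(\tau_1)+CN(1+\tau_1)^{-\epsilon/4}.$$
For $\tau_1$ large, the last term can be absorbed. Thus $N\le C$, and (A.7) follows.

Integrating (A.5) from $\tau_0$ now bounds $\|u(\tau)\|^2+\int_{\tau_0}^\tau\widetilde{\mathcal E}$ by the right side of (A.8). Integrating (A.6) gives the bound on $\mathcal G$. $\square$

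**Lemma A.2.** *Along the population flow, $\|u\|\to0$ and $\theta$ converges to a finite limit $\theta_\infty$. This limit has the expansions stated in Theorem 2.1.*

**Proof.** By the proof of Lemma 2.1, there is $v_0>0$ such that $M(h_\theta(z)+v,z,\theta)$ is smooth in $(v,z,\rho)\in[-v_0,v_0]\times\mathcal Z\times[-1,1]$, with positive derivative in $v$. From (A.3), we obtain
$$c\|u\|_2^2\le\mathcal E,\qquad|\partial_\theta\mathcal E|\le C\|u\|_2^2,\qquad|\langle\nabla_u\mathcal E,f\rangle|\le C\|u\|_2\|f\|_2 \tag{A.9}$$
on the set $\{\|u\|_\infty\le v_0,\ \theta\in\mathbb R\}$. These bounds also hold on every bounded subset of $\mathbb H\times\mathbb R$.

By convexity of the integrand, $\mathcal E\ge c\int\min(u^2,|u|)\,d\mu$ for all $(u,\theta)$. As $\mathcal E$ is nonincreasing along the flow, this gives $\int|u|\,d\mu\le C\mathcal E^{1/2}$. Hence $\|u\|_2^2\le C\mathcal E^{1/2}\|u\|$, and (A.7) holds on $[0,\infty)$.

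By (A.1), $\|u\|_\infty\le v_0$ after a fixed time. Before that time, the flow is bounded by (A.4). So (A.9), and with it (A.8), holds at all times, uniformly in $\gamma\le\bar\gamma$. Taking $\tau_0=0$ and using $\mathcal G'\ge1/\gamma$ gives $|\theta-\theta_{\rm in}|\le C\gamma$.

The function $\mathcal E$ is monotone and integrable, so $\tau\|u\|_2^2\to0$. By (A.9) and $h(0)=0$,
$$|\langle h(\tau),f\rangle|\le C\|f\|_2\int_0^\tau\|u\|_2\le C\sqrt\tau\,\|f\|_2.$$
Together with $(\mathcal K.4)$, this gives
$$\|u\|^2=\langle h,u\rangle-\langle h_\theta,u\rangle\le C\sqrt\tau\,\|u\|_2+C\|u\|_2^\epsilon\to0.$$
The convergence of $\theta$ follows from (A.8).

Now let $\theta_{\rm in}=0$, and let $h^\circ$ be the population flow with $\theta$ frozen at $0$. By (A.5), it is bounded and its excess loss is integrable. The preceding argument thus gives $h^\circ(\tau)\to h_0$ in $\mathbb H$. By (A.2),
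$$\partial_\theta L(h,0)=\langle\nabla_{\mathbb H}L(h,0),\psi(\ell)\rangle\qquad\text{for every }h.$$
For fixed $\tau_0$, continuity of the flow in $\gamma$ therefore gives, as $\gamma\to0$,
$$\frac{\theta(\tau_0)}{\gamma}\to-\int_0^{\tau_0}\partial_\theta L(h^\circ,0)\,d\tau=\langle h^\circ(\tau_0),\psi(\ell)\rangle.$$
By (A.8),
$$\limsup_{\gamma\to0}\frac{|\theta_\infty-\theta(\tau_0)|}{\gamma}\le C\left\{\|h^\circ(\tau_0)-h_0\|^2+(1+\tau_0)^{-\epsilon/4}\right\}.$$
Letting $\tau_0\to\infty$ proves (2.3). $\square$

### A.2 The Sampling Noise

Define an operator $B$ on $\mathbb H$ and a random element $\zeta\in\mathbb H$ by
$$\langle Bf_1,f_2\rangle=[f_1,f_2]:=\tau_n\int f_1f_2\,d\mu,\qquad\langle\zeta,f\rangle=\tau_n\,\mathbb P_n(\varepsilon f).$$
Since $n=\tau_n^{1+\kappa}$, the element $\zeta$ is centered with covariance $\tau_n^{-\kappa}B$. We use the dual pair of norms $\|f\|_\pm^2=\langle(1+B)^{\pm1}f,f\rangle$. By (A.1) and the algebra property,
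$$\|f\|_\infty\le C\tau_n^{(\kappa-1)/2}\|f\|_+,\qquad\|af\|_+\le C\|a\|\,\|f\|_+. \tag{A.10}$$
For $\varphi\in C_c(0,\infty)$, put $\zeta_\varphi=\varphi(B)B^{-1}\zeta$. Then $\|\zeta_\varphi\|_+\le C_\varphi\|\zeta\|_-$.

**Lemma A.3.** *For smooth $a$, for $\varphi,\varphi_1,\varphi_2\in C_c(0,\infty)$ and for every bounded function $W$ of one observation, we have in probability*
$$[a\zeta_{\varphi_1},\zeta_{\varphi_2}]\to\int a\varphi_1\varphi_2\,d\mathfrak m,\qquad 
\|(1-\varphi(B))\zeta\|_-^2\to\int\frac{(1-\varphi)^2\lambda}{1+\lambda}\,d\mathfrak m, \tag{A.11}$$
$$\sup_{\|f_1\|_+,\|f_2\|_+\le1}\tau_n\left|(\mathbb P_n-\mathbb P)(Wf_1f_2)\right|\to0. \tag{A.12}$$

**Proof.** Let $(\lambda_j,e_j)$ be the eigenvalues and orthonormal eigenfunctions of $k$ on $L^2(\mu)$. Put
$$\mathfrak m_n=\tau_n^{-\kappa}\sum_j(e_j^2\mu)\otimes\mathrm{Dirac}_{\tau_n\lambda_j}.$$
The expectations of the left sides in (A.11) are the right sides with $\mathfrak m_n$ in place of $\mathfrak m$.

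Fix $t>0$, and let $K_x$ be the integral operator of $k$ on $L^2((1+xa)\mu)$ for small $|x|$. By $(\mathcal K.3)$ and integration by parts,
$$\tau_n^{-\kappa}\log\det(1+t\tau_nK_x)\to\frac{\pi t^\kappa}{\sin\pi\kappa}\int(1+xa)^\kappa\,d\nu.$$
Viewed as an operator on $\mathbb H$, $K_x$ is affine in $x$. The left side is therefore concave in $x$, and the derivatives at $x=0$ converge:
$$\int\frac{a\,t\lambda}{1+t\lambda}\,d\mathfrak m_n\to\frac{\pi\kappa t^\kappa}{\sin\pi\kappa}\int a\,d\nu=\int\frac{a\,t\lambda}{1+t\lambda}\,d\mathfrak m.$$
The functions $(1+\lambda)/(1+t\lambda)$, $t>0$, span a dense subspace of $C[0,\infty]$. Indeed, their derivatives at $t=1$ give all powers of $\lambda/(1+\lambda)$. Hence $\frac\lambda{1+\lambda}\mathfrak m_n$ converges weakly to $\frac\lambda{1+\lambda}\mathfrak m$ on $\mathcal Z\times[0,\infty]$, and the expectations in (A.11) converge.

Both statistics in (A.11) are uniformly bounded quadratic forms in $(1+B)^{-1/2}\zeta$. This vector is a sum of $n$ centered i.i.d. terms, each of squared norm at most $C/n$ by (A.10). Its covariance $\Sigma$ has bounded trace and operator norm at most $\tau_n^{-\kappa}$. The variances are thus $O(n^{-1}+\operatorname{tr}\Sigma^2)=o(1)$.

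The supremum in (A.12) is at most the Hilbert–Schmidt norm of a sum of $n$ centered i.i.d. operators. By (A.10), its second moment is at most $Cn(\tau_n^{\kappa}/n)^2=C\tau_n^{\kappa-1}\to0$. $\square$

We need one more probabilistic fact: on every bounded time interval, the empirical flow converges uniformly in probability to the population flow. Indeed, the gradients are Lipschitz on bounded sets with deterministic constants. Along the population path, their difference has second moment $O(1/n)$. Gronwall's lemma then applies.

By the subsequence criterion for convergence in probability, we may assume that this convergence, (A.11) and (A.12) hold almost surely. By separability, they then hold simultaneously for all the test functions, with $W$ continuous in $z$. The case $W=1$ makes (A.12) uniform over sets of weights that are compact for the uniform norm. We fix an outcome in this almost sure event, and the rest of the argument is deterministic. Taking $\varphi=0$ in (A.11) shows that eventually $\|\zeta\|_-\le C$, with $C$ nonrandom.

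Let $\mathcal T$ be the linear span of the functions $a(z)\varphi(\lambda)$. Define $\iota_n:\mathcal T\to\mathbb H$ by linearity and $\iota_n(a\varphi)=a\zeta_\varphi$. For $V\in L^2(\mathfrak m)$, we write $f_n\rightsquigarrow V$ if $\|f_n\|_+$ is bounded and
$$[f_n,\iota_n\Psi]\to\int V\Psi\,d\mathfrak m\qquad\text{for all }\Psi\in\mathcal T.$$
By (A.11), $\iota_n\Psi\rightsquigarrow\Psi$.

**Lemma A.4.** *For $\Psi\in\mathcal T$, uniformly in $f\in\mathbb H$,*
$$\langle f,\iota_n(\lambda\Psi)\rangle=[f,\iota_n\Psi]+o(1)\|f\|. \tag{A.13}$$
*If $f_n\rightsquigarrow V$ and $a$ is smooth, then $af_n\rightsquigarrow aV$ and $\langle\zeta,f_n\rangle\to\int V\,d\mathfrak m$. For $a\ge0$, we also have*
$$\liminf\|f_n\|^2\ge\int\frac{V^2}\lambda\,d\mathfrak m,\qquad\liminf\,[af_n,f_n]\ge\int aV^2\,d\mathfrak m. \tag{A.14}$$

**Proof.** The sequence $\zeta_{\lambda\varphi}=B\zeta_\varphi$ is bounded in $\mathbb H$ and tends to $0$ in $L^2(\mu)$. It therefore tends weakly to $0$ in $\mathbb H$. By $(\mathcal K.2)$,
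$$\langle f,a\zeta_{\lambda\varphi}\rangle=\langle af,B\zeta_\varphi\rangle+o(1)\|f\|=[f,a\zeta_\varphi]+o(1)\|f\|,$$
which proves (A.13). The claim on $af_n$ follows from $a\,\iota_n\Psi=\iota_n(a\Psi)$.

By (A.13),
$$\|f_n\|^2\ge2\langle f_n,\iota_n\Psi\rangle-\|\iota_n\Psi\|^2\to\int\frac{2V\Psi-\Psi^2}{\lambda}\,d\mathfrak m.$$
The supremum over $\Psi$ gives the first inequality in (A.14). The second is proved in the same way. As $\int\lambda(1+\lambda)^{-1}d\mathfrak m<\infty$, the Cauchy–Schwarz inequality then shows that $V\in L^1(\mathfrak m)$.

Finally,
$$\left|\langle\zeta,f_n\rangle-[\zeta_\varphi,f_n]\right|\le\|(1-\varphi(B))\zeta\|_-\|f_n\|_+.$$
Let $n\to\infty$ using (A.11), and then let $\varphi$ increase to $1$. $\square$

### A.3 Proofs of the Main Results

**Proof of Theorems 2.1 and 2.2.**

**Step 1: the limit system.** For a continuous path $\theta(\cdot)$, the first equation of (2.4) has the solution
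$$U(s)=\int_0^s\lambda J_{\theta(\sigma)}\exp\left(-\lambda\int_\sigma^sJ^2_{\theta(v)}\,dv\right)d\sigma. \tag{A.15}$$
Since $c\le J\le C$, we have $0\le U(s)\le C\min(\lambda s,1)$. If two paths in a bounded set differ by at most $D$ on $[0,s]$, the corresponding functions $U(s)$ differ by at most $CD\min(\lambda s,1)$. Moreover, $\int\min(\lambda s,1)\,d\mathfrak m=Cs^\kappa$. The force
$$\mathcal A[\theta](s)=\int J'U(1-JU)\,d\mathfrak m$$
is thus bounded by $Cs^\kappa$, and it is locally Lipschitz in the past of the path with constant $Cs^\kappa$. Picard iteration gives a unique global solution of (2.4).

**Step 2: a priori bounds.** Fix $S$. Choose $R$ such that $R-1$ bounds $\|u\|$ and $|\theta|$ along the population flow, and also bounds $|\bar\theta|$ and $(\int U^2\lambda^{-1}d\mathfrak m)^{1/2}$ on $[0,S]$. Let $\bar\tau_n$ be the minimum of $S\tau_n$ and the first time at which $\max(\|u\|,|\theta|)=R$ along the empirical flow. Convergence on bounded time intervals gives $\bar\tau_n\to\infty$.

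Before $\bar\tau_n$, the functions $\Delta$ and $\partial_\theta\Delta$ are bounded in $\mathbb H$. They satisfy $c|u|\le|\Delta|\le C|u|$ and $|\partial_\theta\Delta|\le C|u|$. Since $\|\zeta\|_-\le C$,
$$|\mathbb P_n(\varepsilon\Delta)|+|\mathbb P_n(\varepsilon\,\partial_\theta\Delta)|\le C(\eta+\sqrt\eta\,\|u\|_2).$$
By (A.12), $\mathbb P_n(\xi u^2)=\mathbb P(\xi u^2)+o(\eta+\|u\|_2^2)$. From (A.3), we obtain for a suitable $C_0$ and large $n$
$$\widetilde{\mathcal E}=\mathcal E+C_0\eta\ge c(\|u\|_2^2+\eta),\qquad|\partial_\theta\mathcal E|\le C\widetilde{\mathcal E}. \tag{A.16}$$
As $\|u\|_2\le C\|u\|$, all of Lemma A.1 applies on $[0,\bar\tau_n]$.

In (A.8), let $n\to\infty$ and then $\tau_0\to\infty$, and use Lemma A.2. For every sequence $\sigma_n\to\infty$ with $\sigma_n\le\bar\tau_n$, we get
$$\|u(\sigma_n)\|^2+|\theta(\sigma_n)-\theta_\infty|\le C\sigma_n/\tau_n+o(1). \tag{A.17}$$
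The left side is at least $1$ when the level $R$ is reached, so $\liminf\bar\tau_n/\tau_n>0$. Theorem 2.1 follows from (A.17) and Lemma A.2.

**Step 3: compactness.** Put $u_n(s)=u(s\tau_n)$, $\theta_n(s)=\theta(s\tau_n)$ and $S_n=\bar\tau_n/\tau_n$. Take any subsequence along which $S_n\to S^*\in(0,S]$.

By (A.7) and (A.16), $\|u_n(s)\|_+^2\le C(1+1/s)$. By (A.4) and (A.7), the derivatives in $s$ of $u_n$ and $\theta_n$ are bounded in $L^2([s_0,S_n])$ for each $s_0>0$. These functions are thus uniformly $1/2$-Hölder there, with values in $\mathbb H$ and $\mathbb R$.

By (A.13), the functions $s\mapsto[u_n(s),\iota_n\Psi]$ are equicontinuous on $[s_0,S_n]$ up to a uniform $o(1)$. By (A.11), they are asymptotically bounded there by $C\|\Psi\|_{L^2(\mathfrak m)}$. A diagonal argument gives a further subsequence along which
$$\theta_n(s)\to\widetilde\theta(s),\qquad u_n(s)\rightsquigarrow\widetilde U(s),\qquad0<s<S^*.$$
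Here $\widetilde\theta$ is continuous and $\widetilde U$ is weakly continuous. By (A.17) and (A.14),
$$\widetilde\theta(0+)=\theta_\infty,\qquad\int\frac{\widetilde U(s)^2}\lambda\,d\mathfrak m\le\limsup\|u_n(s)\|^2\le Cs. \tag{A.18}$$

**Step 4: linearization.** The derivative in $\Delta$ of the bracket in (A.3) is $-\varepsilon+\xi r(1-r)J_\theta u+O(u^2)$. Also,
$$\partial_u\Delta=J_\theta+a_1u+O(u^2),\qquad \partial_\theta\Delta=J'_\theta u+a_2u^2+O(|u|^3),$$
with $a_1,a_2$ smooth in $(z,\theta)$. We multiply these expansions and apply (A.12). The terms with weights $\varepsilon a_1$ and $\varepsilon a_2$ have mean zero. The remainders are negligible because $\|u_n\|_\infty\to0$ by (A.10). Uniformly on $[s_0,S_n]$, we obtain
$$-\tau_n\langle\nabla_u\mathcal E,f\rangle=\langle\zeta,Jf\rangle-[J^2u_n,f]+o(1)\|f\|_+, \tag{A.19}$$
$$-\tau_n\partial_\theta\mathcal E=\langle\zeta,J'u_n\rangle-[JJ'u_n,u_n]+o(1), \tag{A.20}$$
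where $J$ and $J'$ are evaluated at $\theta_n(s)$. On compact subsets of $(0,S^*)$, (A.10) allows us to evaluate them at $\widetilde\theta(s)$ instead, which we do from now on.

**Step 5: the fitted noise.** Let $0<s_0<s_1<S^*$, and take $f=\iota_n(\lambda\Psi)$ in (A.19). The left side is the derivative in $s$ of $\langle u_n+h_{\theta_n},f\rangle$, and $\langle h_{\theta_n},f\rangle\to0$ by $(\mathcal K.4)$. Integrating, and using Lemma A.4 with dominated convergence, we get
$$\int\{\widetilde U(s_1)-\widetilde U(s_0)\}\Psi\,d\mathfrak m=\int_{s_0}^{s_1}\!\!\int\lambda J(1-J\widetilde U)\Psi\,d\mathfrak m\,ds.$$
On compact ranges of $\lambda$, this is a linear differential equation in $L^2(\mathfrak m)$ with bounded coefficients. Its initial value is $0$ by (A.18). Hence $\widetilde U$ is given by (A.15) with the path $\widetilde\theta$.

**Step 6: the force.** The quadratic term in (A.20) requires more than weak convergence, so we compare energies. The equality in (A.5), with (A.7) and (A.19) for $f=u_n$, gives
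$$\frac{\|u_n(s_1)\|^2}2+\int_{s_0}^{s_1}[J^2u_n,u_n]\,ds=\frac{\|u_n(s_0)\|^2}2+\int_{s_0}^{s_1}\!\!\int J\widetilde U\,d\mathfrak m\,ds+o(1).$$
The equation for $\widetilde U$ gives
$$\int\frac{\widetilde U(s_1)^2}{2\lambda}\,d\mathfrak m+\int_{s_0}^{s_1}\!\!\int J^2\widetilde U^2\,d\mathfrak m\,ds=\int\frac{\widetilde U(s_0)^2}{2\lambda}\,d\mathfrak m+\int_{s_0}^{s_1}\!\!\int J\widetilde U\,d\mathfrak m\,ds.$$
For a weight $a(s,z)$, put
$$D_n(a)=\int_{s_0}^{s_1}\left\{[au_n,u_n]-\int a\widetilde U^2d\mathfrak m\right\}ds.$$
Subtracting the two identities and using (A.18),
$$\limsup\left\{\frac{\|u_n(s_1)\|^2}{2}-\int\frac{\widetilde U(s_1)^2}{2\lambda}\,d\mathfrak m+D_n(J^2)\right\}\le Cs_0.$$
By (A.14) and Fatou's lemma, both the difference of the first two terms and $D_n(J^2)$ have a nonnegative lower limit. Each therefore has upper limit at most $Cs_0$. As $s_0$ is arbitrary,
$$\|u_n(s_1)\|^2\to\int\frac{\widetilde U(s_1)^2}{\lambda}\,d\mathfrak m. \tag{A.21}$$
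Lemma 2.1 gives $J^2\pm JJ'\ge0$, so $\liminf D_n(J^2\pm JJ')\ge0$. It follows that $\limsup|D_n(JJ')|\le Cs_0$.

We now integrate (A.6) between $s_0\tau_n$ and $s_1\tau_n$. The terms controlled by $\mathcal R$ vanish in the limit by (A.7). Using (A.20), we obtain
$$\left|\mathcal G(\widetilde\theta(s_1))-\mathcal G(\widetilde\theta(s_0))-\int_{s_0}^{s_1}\mathcal A[\widetilde\theta](s)\,ds\right|\le Cs_0.$$
Letting $s_0\to0$ shows that $(\widetilde\theta,\widetilde U)$ solves (2.4) on $[0,S^*)$. By Step 1, it equals $(\bar\theta,U)$.

**Step 7: conclusion.** By (A.21), the choice of $R$ and the Hölder bounds of Step 3, both $\|u_n(S_n)\|$ and $|\theta_n(S_n)|$ have upper limit at most $R-1$. So the level $R$ is not reached, and $S_n=S$ eventually.

The limit does not depend on the subsequence. Thus $\theta_n\to\bar\theta$ uniformly on $[s_0,S]$, and $\|u_n\|_\infty\to0$ uniformly there by (A.10). The bound $\|u_n(s)\|_2^2\le C/(s\tau_n)$, whose constant is nonrandom, and (A.21) give (2.5).

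**Step 8: the estimated selection index.** Under $(\mathcal L)$, we add $\|\widehat\ell_n-\ell\|_{H^{\alpha+1}}\to0$ to the almost sure event. Define $M$, $h_\theta$, $J_\theta$ and $\mathcal G$ with $\widehat\ell_n$ in place of $\ell$, keeping $r$ unchanged. The identities (A.3)–(A.6) remain exact, and $\varepsilon$, $\mu$, $B$ and $\zeta$ are unchanged.

The new $h_\theta$, $J_\theta$, $a_1$ and $a_2$ are fixed smooth functions of $(\theta,r,\widehat\ell_n)$. They and their $\theta$-derivatives converge in $H^{\alpha+1}$ to the previous ones, uniformly for $|\theta|\le R$. All the constants are therefore uniform in $n$. By (A.10) and (A.12), replacing these functions by their limits changes (A.19) and (A.20) only within their remainders. The gradient of $L_n$ changes by $o(1)$ uniformly on bounded sets, so convergence on bounded time intervals persists. Steps 2 to 7 then apply as written.

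In the first statement of (2.5), $h_{\widehat\theta}$ is to be computed with $\widehat\ell_n$, so that $u$ measures the error in the fitted complete-case probability. All other statements hold with either version. $\square$

**Proof of Theorem 2.3.** Since $J_0'=0$, the constant path solves (2.4) when $\theta_\infty=0$. We treat the case $\theta_\infty>0$. For $\theta_\infty<0$ the signs of $J'$ and of the force are reversed, and the argument is the same. Write $\mathcal A(s)=\mathcal A[\bar\theta](s)$.

**Step 1: the start.** For a constant path $\theta>0$, we have $JU=1-e^{-\lambda J^2s}$, and the force equals
$$\Gamma(1-\kappa)(2^\kappa-1)\,s^\kappa\int J'_\theta J_\theta^{2\kappa-1}\,d\nu>0. \tag{A.22}$$
By the Lipschitz bound that follows (A.15), $\mathcal A(s)>0$ for small $s>0$.

**Step 2: the force never vanishes.** Suppose that $\mathcal A$ has a first positive zero $s_1$. Then $\bar\theta$ increases on $[0,s_1]$, and so does $J_{\bar\theta(s)}(z)$ for every $z$.

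Put $V=1-JU$. It satisfies $\partial_sV=-\lambda J^2V-J'U\,d\bar\theta/ds$. Hence $\lambda|V|\le C\min(\lambda,1)$ for $s$ near $s_1$, and we may differentiate $\mathcal A$ under the integral sign. Since $d\bar\theta/ds=0$ at $s_1$,
$$\frac{d\mathcal A}{ds}(s_1)=\kappa\int JJ'\left\{\int_0^\infty(2V^2-V)\lambda^{-\kappa}\,d\lambda\right\}d\nu. \tag{A.23}$$

We show that the inner integral is positive for every $z$. Let $A=\int_0^{s_1}J^2_{\bar\theta(v)}dv$, and substitute $x=\int_\sigma^{s_1}J^2_{\bar\theta(v)}dv$ in (A.15). This gives
$$V=e^{-\lambda A}-\int_0^A\lambda e^{-\lambda x}w(x)\,dx,\qquad w(x)=\frac{J_{\bar\theta(s_1)}}{J_{\bar\theta(\sigma(x))}}-1\ge0,$$
with $w(x)=O(x)$ near $0$. Set $V_0=2^{-\kappa}e^{-\lambda A}$. From $(V-V_0)^2\ge0$, we get
$$2V^2-V\ge V(4V_0-1)-2V_0^2.$$
The integral of the right side against $\lambda^{-\kappa}d\lambda$ equals
$$\Gamma(1-\kappa)(1-2^{-\kappa})A^{\kappa-1}+\Gamma(2-\kappa)\int_0^Aw(x)\left\{x^{\kappa-2}-\left(\frac{x+A}2\right)^{\kappa-2}\right\}dx.$$
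The first term is positive, and the second is nonnegative because $x\le A$. As $JJ'>0$, the derivative (A.23) is positive. This is impossible at a first zero reached from above. Therefore $\bar\theta$ is strictly increasing on $[0,\infty)$.

**Step 3: the limit.** Suppose that $\bar\theta$ has a finite limit $\theta^\dagger>0$. Rescale $\lambda$ by $1/s$ and $\sigma$ by $s$ in (A.15). By dominated convergence, $s^{-\kappa}\mathcal A(s)$ tends to the positive coefficient of $s^\kappa$ in (A.22) at $\theta^\dagger$. Then $d\bar\theta/ds\to\infty$, a contradiction. Hence $\bar\theta\to+\infty$ and $\bar\rho\to1$. $\square$

**Proof of Corollary 3.1.** Let $\theta=\bar\theta(s)$ or $\theta=\theta_\infty$, according to the case. Let $p_n=\Phi(\widehat h)$ at the corresponding time. By Theorems 2.1 and 2.2, $\|p_n-\Phi(h_\theta)\|_\infty\to0$ in probability. Put
$$H_n(t)=\sum_iW_i\mathbf 1_{\{T_i\le t\}},\qquad H_n^u(t)=\sum_iW_i\,p_n(Z_i)\mathbf 1_{\{T_i\le t\}}.$$
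Replacing $p_n$ by $\Phi(h_\theta)$ changes $H_n^u$ by $o_{\mathbb P}(1)$ uniformly. By the consistency of kernel regression, $H_n(t)$ and $H^u_n(t)$ converge in probability to $H(t|x)$ and $\int_0^t\Phi(h_\theta(v,x))\,dH(v|x)$. The convergence is uniform in $t$, because the functions are monotone and the limits are continuous.

Since $H(t_1|x)<1$ and $\max_iW_i=O_{\mathbb P}(1/(nb^{d-1}))$, expanding the logarithm gives
$$-\log\{1-\check F_{n,\tau}(t|x)\}=\int_0^t\frac{dH_n^u(v)}{1-H_n(v^-)}+o_{\mathbb P}(1),$$
uniformly in $t\le t_1$. The right side converges uniformly to $-\log\{1-F_\theta(t|x)\}$.

The last assertion follows from Theorem 2.3, the continuity of $\bar\theta$ and the strict monotonicity of $\theta\mapsto F_\theta$. $\square$
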